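# Zero-Effect Regions Separate Time-Varying Effects from Frailty in Survival Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-arm survival study, a hazard ratio that fades over time may reflect a fading effect or the early loss of frail subjects, and in general the data cannot tell which. We show that they can when the effect is sparse in the soft-thresholding sense of Yang, Kang and Li. Whatever the frailty distribution, the unknown zero-effect regions are identified. A non-null effect is itself identified if and only if it returns to zero during follow-up, and then so is the frailty distribution. We also determine the difficulty of estimation. For a class of frailties that includes the gamma, inverse Gaussian and log-normal laws, the local minimax rate with one return to zero is $\exp\{-\Theta(\sqrt{\log n})\}$, which lies between all powers of $n$ and all powers of $\log n$. With several returns, a polynomial rate is attainable if and only if the gaps between the two cumulative hazards satisfy an explicit arithmetic condition, which holds for almost all gaps. One estimator attains these rates without knowing the zero regions or the frailty distribution.

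## 1 Introduction

The Cox model [1] with time-varying coefficients [2] is the usual description of an effect that changes during follow-up. Yang, Kang and Li [3] observed that such effects are often sparse, in that they vanish on unknown time intervals. They wrote the effect as a soft-thresholded smooth function, which allows the zero regions and the non-zero values to be estimated together. Several of their motivating examples are effects that wear off.

Wearing off is also the classical signature of unobserved heterogeneity, or frailty [4]. The arm with the higher hazard loses its frail members first, so the population hazard ratio drifts even when every individual's ratio is constant [5, 6]. Martinussen et al. [7] showed that a population hazard ratio of one after some time does not mean that the treatment has stopped working. Recent papers stress that two survival curves do not reveal waning without further assumptions [8, 9]. This raises a question about the model of [3]: is sparsity itself such an assumption?

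The identification literature leaves this open. With a constant effect and a finite mean frailty, a binary covariate identifies the model [10], and polynomial rates are available under further conditions [11, 12]. With a time-varying coefficient, McCall [13] showed that a binary covariate is no longer enough. The closest result is that of Brinch [14]; see also [15, 16]. He identified the frailty distribution from observed covariate paths that differ at first and coincide later. In our setting, this amounts to being told an interval on which the effect has returned to zero. To our knowledge, unknown intervals have not been treated, and no rate of estimation is known even when the interval is given.

We address both problems. Soft-thresholding leaves a corner in the effect at each end of a zero region, whereas selection acts through cumulative hazards and cannot create or remove a corner. The same principle underlies regression kink designs [17]. It locates the zero regions, after which Brinch's argument applies. Our main results are the upper and lower bounds for estimation. The problem involves extrapolating a completely monotone function, for which Brown and Grabovsky [18] found power laws. Here the argument of that function is also unknown, and the power law can fail.

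This paper is organized as follows. Section 2 introduces the model and the estimator. Section 3 states the results on identification and rates. Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Methods

### 2.1 Model

Let $Z\in\{0,1\}$ denote the arm. Let $U\ge0$ be an unobserved frailty, independent of $Z$ and not identically zero, with Laplace transform $L(s)=\mathrm Ee^{-sU}$. The survival time $T^u$ has hazard
$$
\lambda(t\mid Z,U)=U\lambda_0(t)\exp\{Z\beta(t)\},\qquad 0\le t\le\tau,
$$
where $\lambda_0$ is continuous and positive. As in [3],
$$
\beta(t)=\zeta\{\theta(t),\alpha\}=\operatorname{sign}\{\theta(t)\}\,\{|\theta(t)|-\alpha\}_+
$$
for a fixed $\alpha>0$. We assume that $\theta\in C^1[0,\tau]$ crosses the thresholds transversally:
$$
\theta'(t)\ne0\ \text{ whenever }|\theta(t)|=\alpha,\qquad |\theta(0)|\ne\alpha,\quad|\theta(\tau)|\ne\alpha. \tag{1}
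$$
A *model* $M$ consists of such a $\theta$, a baseline $\lambda_0$ and the law of $U$. Taking $U\equiv1$ gives the model of [3] with one binary covariate.

Put $\lambda_1=\lambda_0e^{\beta}$ and $\Lambda_z(t)=\int_0^t\lambda_z$. The two population survival curves are
$$
S_z(t)=L\{\Lambda_z(t)\},\qquad z=0,1 .
$$
Multiplying $\lambda_0$ by a constant and dividing $U$ by it changes neither $\beta$ nor $S_z$. We call this *rescaling*.

By (1), $|\theta|=\alpha$ at finitely many *transition points*. They cut $[0,\tau]$ into intervals that are alternately *zero intervals*, on which $\beta=0$, and *non-zero intervals*, inside which $\beta$ has a strict sign. A zero interval is *late* if a non-zero interval precedes it. Let $r$ be the number of late zero intervals. On the $i$th of them, $\Lambda_1-\Lambda_0$ equals a constant $c_i$, which we call its *offset*. The first offset $c_1$ is never zero, and the ratios $c_i/c_1$ are unaffected by rescaling.

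With a censoring time $T^c$, we observe $n$ independent copies of $(T,\Delta,Z)$, where $T=T^u\wedge T^c\wedge\tau$ and $\Delta=\mathcal I(T^u\le T^c\wedge\tau)$.

### 2.2 Estimation

Write $\|f\|_{1,1}=\sup|f|+\sup|f'|+\operatorname{Lip}(f')$. Let $\mathcal M_K$ be the set of models with
$$
\mathrm EU=1,\qquad \mathrm EU^3\le K,\qquad \|\log\lambda_0\|_{1,1}\le K,\qquad\|\theta\|_{1,1}\le K,
$$
for which $\big||\theta|-\alpha\big|+|\theta'|\ge1/K$ on $[0,\tau]$, and $\big||\theta|-\alpha\big|\ge1/K$ at $0$ and $\tau$. The frailty distribution is restricted only through two moments.

Let $\hat S_z$ be the Kaplan–Meier estimator in arm $z$. Let $\hat M\in\mathcal M_K$ minimize
$$
\max_z\sup_{t\le\tau}|S_z(t)-\hat S_z(t)|
$$
to within $1/n$. Choosing $\hat M$ from a fixed countable dense subset makes it measurable. Our estimator $\hat\beta$ is the effect of $\hat M$. It is a soft-thresholded function and so has exact zero regions.

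## 3 Inference

For two models, put $d(M,\tilde M)=\max_z\sup_{t\le\tau}|S_z(t)-\tilde S_z(t)|$. When $r\ge1$, define
$$
\langle k\rangle=\max_{1\le i\le r}\operatorname{dist}(kc_i/c_1,\mathbb Z),\qquad k=1,2,\dots
$$
We use the following conditions.

- **C1** $T^c$ is independent of $(T^u,U)$ given $Z$, $\Pr(T^c>\tau\mid Z)>0$, and $0<\Pr(Z=1)<1$. The law of $(T^c,Z)$ is the same for all models.
- **C2** $M\in\mathcal M_{K_0}$ for some $K_0<K$, and $r\ge1$.
- **C3** There are $\gamma\in(0,1)$ and $C>0$ such that $|L'(s)|\ge\exp(-C|s|^\gamma)$ for all complex $s$ with $\operatorname{Re}s\ge C$.
- **C4** $U$ has a density $f$ such that $xe^{bx}f(x)$ is non-decreasing on $(0,\infty)$ for some $b\ge0$. Also, $\Pr(U>x)\le C\exp\{-(\log x)^2/C\}$ for $x\ge1$ and some $C>0$.
- **C5** $\inf_{k\ge1}\langle k\rangle^{1/k}>0$.

Condition C1 is standard, and C2 places the true model in the interior of $\mathcal M_K$. Conditions C3 and C4 concern only the true frailty; the competing models need not satisfy them. Section 4 verifies both for the gamma, inverse Gaussian and log-normal laws. Condition C5 fails when all the ratios $c_i/c_1$ are rational, and in particular when $r=1$. When $r\ge2$, the Borel–Cantelli lemma shows that it holds for Lebesgue-almost all offsets.

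### 3.1 Identification

Under C1, the law of the data determines $S_0$ and $S_1$ on $[0,\tau]$. Our first result needs no moment condition on $U$.

**Theorem 1.** *Let $M$ and $\tilde M$ be models with $d(M,\tilde M)=0$.*

*(a) They have the same transition points and the same zero intervals.*

*(b) If $r\ge1$, then $\tilde\beta=\beta$, and the frailty laws and baselines agree after rescaling.*

*(c) If $r=0$ and $\beta\not\equiv0$, then for every $\epsilon>0$ some model with the same $S_0$ and $S_1$ as $M$ has effect $\beta+\epsilon(\Lambda_1-\Lambda_0)$.*

Thus an effect that ends is identified, while the size of an effect that only starts cannot even be bounded above. Given (a), part (b) is in substance the theorem of Brinch [14]; we include its short proof. Section 4 shows that (a) and (b) fail without (1).

### 3.2 Asymptotic theory

Fix $\tau_0>0$ smaller than the first transition point of $M$, and let $\|f\|=\sup_{[\tau_0,\tau]}|f|$. We assess estimators over the local neighborhoods
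$$
\mathcal N_n=\{M^*\in\mathcal M_K:\ d(M^*,M)\le n^{-1/2}\}.
$$

**Theorem 2.** *Suppose C1 and C2 hold. The following hold uniformly over data-generating models $M^*\in\mathcal N_n$.*

*(a) $\hat\beta$ is uniformly consistent on $[0,\tau]$. With probability tending to one it has the correct sequence of zero and non-zero intervals, and its transition points have error $O_p(n^{-1/4})$.*

*(b) Under C3, $\|\hat\beta-\beta^*\|=O_p\{\exp(-c\sqrt{\log n})\}$ for some $c>0$.*

*(c) Under C5, $\|\hat\beta-\beta^*\|=O_p(n^{-\kappa})$ for some $\kappa>0$.*

The constants depend on $M$. Parts (a) and (c) require nothing of the frailty beyond C2. The next theorem shows that the form of (b) and the condition in (c) cannot be improved. Let
$$
R_n(x)=\inf_{\check\beta}\ \sup_{M^*\in\mathcal N_n}\Pr{}_{M^*}\big(\|\check\beta-\beta^*\|\ge x\big),
$$
where the infimum is over all estimators.

**Theorem 3.** *Suppose C1, C2 and C4 hold.*

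*(a) If all the ratios $c_i/c_1$ are rational, there is $C>0$ such that $\liminf_nR_n\{\exp(-C\sqrt{\log n})\}\ge1/2$.*

*(b) If C5 fails, then $\limsup_nR_n(n^{-\kappa})\ge1/2$ for every $\kappa>0$.*

*Both statements remain true if the zero intervals are known.*

Under C1–C4, therefore, the local minimax rate for an effect that wears off once is $\exp\{-\Theta(\sqrt{\log n})\}$. For any $r\ge1$, a polynomial rate is attainable if and only if C5 holds.

The reason is as follows. Let $\phi$ be increasing, with $\phi(0)=0$ and $\phi(s)-s$ periodic. Replacing $(L,\Lambda_z)$ by $(L\circ\phi,\phi^{-1}\circ\Lambda_z)$ preserves both survival curves. It also preserves each zero interval whose offset is a multiple of the period. The only obstruction is that $L\circ\phi$ must be a Laplace transform. Examining it out to $s=N$ forces the periodic part below $e^{-cN}$, but an error $\delta$ in the data has grown to $\delta^{c/N}$ at that distance. The two bounds meet at $N\asymp\sqrt{\log(1/\delta)}$. Offsets with no approximate common period remove the ambiguity directly.

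## 4 Examples

**Common frailties.** For the gamma and inverse Gaussian laws with mean one and variance $v$, respectively,
$$
-L'(s)=(1+vs)^{-1-1/v},\qquad -L'(s)=(1+2vs)^{-1/2}\exp\big[\{1-(1+2vs)^{1/2}\}/v\big],
$$
so C3 holds.

For a log-normal frailty with mean one, $-L'$ is the Laplace transform of another log-normal variable $U'$, which is infinitely divisible [19]. Hence $-L'=e^{-\psi}$, where $\psi$ has the Lévy–Khintchine form. For $\operatorname{Re}w\ge0$ we have $|1-e^{-w}|\le3(1-e^{-|w|})$, and so $|\psi(s)|\le3\psi(|s|)$. Also, $e^{-\psi(x)}\ge e^{-1}\Pr(U'\le1/x)$ gives $\psi(x)=O(\log^2x)$. Thus C3 holds.

In all three cases, the derivative of $\log\{xf(x)\}$ is bounded below and the tail bound holds, which gives C4.

**Ignoring the frailty.** Take the first simulation curve of [3], $\beta(t)=(3-t^2)_+$ on $[0,3]$. Let $\lambda_0=1/2$ and let $U$ be gamma with variance one. Then $r=1$ and $c_1\approx7.91$. On the zero interval $[\sqrt3,3]$, the population hazard ratio is
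$$
\frac{1+t/2}{1+t/2+c_1},
$$
which rises from about $0.19$ to about $0.24$. A consistent frailty-free analysis therefore reports strong protection where there is no effect. The corner at $\sqrt3$ is still present, and $\hat\beta$ recovers the zero interval.

In the other direction, suppose the population curves follow the frailty-free model with $r\ge1$. Theorem 1 then shows that no model of Section 2.1 with a non-degenerate frailty can reproduce them.

**The corner is needed.** Let $\tau=4$, $\lambda_0=1$, $U\equiv1$ and $D=\Lambda_1-\Lambda_0$. Let $\chi$ be smooth, equal to $0$ on $[0,2]$ and $1$ on $[3,4]$, and strictly between these values on $(2,3)$. Choose $\beta$ smooth, positive on $[0,1)$ and zero on $[1,2]$. On $[2,4]$ put $\beta=-\chi D$, where $D$ solves $D'=e^{-\chi D}-1$ and hence stays positive.

The construction in the proof of Theorem 1(c) yields the same survival curves from the effect $\tilde\beta=\beta+D$. This effect is positive on $[0,3)$ and zero on $[3,4]$. Both effects are soft-thresholded smooth functions, but they meet zero tangentially, and their zero intervals are disjoint.

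## 5 Discussion

Soft-thresholding was proposed in [3] as a way to estimate sparse effects. It also makes them identifiable under unobserved heterogeneity, in a design where general time-varying effects are not. The time at which an effect ends can be estimated at a polynomial rate. The size of an effect that ends once can only be estimated very slowly, even when that time is known. In practice, conclusions about timing deserve more weight than conclusions about magnitude.

The results assume a time-constant multiplicative frailty with the same law in both arms. We have not matched the constants $c$ and $C$, found the best $\kappa$, or optimized the rate $n^{-1/4}$. When C3 and C5 both fail, we prove only consistency for the size of the effect. Finally, $\hat\beta$ is a theoretical construction, and we have not studied its computation or finite-sample behavior.

## Appendix

Below, $c$, $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on $M$, $K$, $\tau_0$ and on intervals described as fixed.

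**Proof of Theorem 1:**

(a) On $(0,\tau]$,
$$
\log\frac{S_1'}{S_0'}=\beta+\log\frac{L'(\Lambda_1)}{L'(\Lambda_0)} .
$$
The last term is continuously differentiable. By (1), the transition points are therefore exactly the points of $(0,\tau)$ at which the left side is not differentiable. The first of the resulting intervals is a zero interval if and only if $S_0=S_1$ on it. Alternation determines the others.

(b) On the first late zero interval, $c_1$ and $\tilde c_1$ both have the sign of $S_0-S_1$. Rescale the two models so that $|c_1|=|\tilde c_1|=1$. Put $g(u)=L\{L^{-1}(u)+1\}$, and define $\tilde g$ likewise. On that interval, both functions map the larger survival probability to the smaller. They therefore agree on an interval of values of $u$.

By symmetry, assume $L(\infty)\ge\tilde L(\infty)$. Analyticity and continuity give $g=\tilde g$ on $(L(\infty),1]$. Iterating from $u=1$ gives $L(k)=\tilde L(k)$ for all integers $k\ge0$. So the bounded variables $e^{-U}$ and $e^{-\tilde U}$ have the same moments, and $L=\tilde L$. It follows that $\tilde\Lambda_z=L^{-1}(S_z)=\Lambda_z$.

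(c) Given $U$, let $\tilde U$ be gamma with shape $U/\epsilon$ and scale $\epsilon$. Then $\tilde L(s)=L\{\epsilon^{-1}\log(1+\epsilon s)\}$. With $\tilde\Lambda_z=(e^{\epsilon\Lambda_z}-1)/\epsilon$, we get $\tilde S_z=S_z$ and $\tilde\beta=\beta+\epsilon(\Lambda_1-\Lambda_0)$.

Since $r=0$, the function $\Lambda_1-\Lambda_0$ vanishes with its derivative on the initial zero interval, if there is one. Afterwards it has the sign of $\beta$. Hence $\tilde\theta=\theta+\epsilon(\Lambda_1-\Lambda_0)$ satisfies (1), and $\zeta(\tilde\theta,\alpha)=\tilde\beta$. ∎

We next record two forms of the two-constants theorem [20].

**Lemma 1.** *(a) Let $V\subset\mathbb C$ be a domain containing a non-degenerate segment $J$ and a compact set $V'$. There is $\kappa>0$ such that every analytic $g$ with $|g|\le1$ on $V$ satisfies $\sup_{V'}|g|\le(\sup_J|g|)^\kappa$.*

*(b) Let $g$ be analytic with $|g|\le1$ on $\operatorname{Re}w>0$, and suppose $|g|\le e^{-A}$ on $[\rho,2\rho]$. Then, for an absolute constant $c_0>0$,*
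$$
\log|g(w)|\le-c_0A\,\frac{\rho\operatorname{Re}w}{(\rho+|w|)^2}.
$$

*Proof.* Part (a) is standard. For (b), scale so that $\rho=1$, and let
$$
u(w)=\int_1^2\log\Big|\frac{w+x}{w-x}\Big|\,dx .
$$
This function is continuous, bounded by some $C_0$, harmonic off $[1,2]$, and zero on the imaginary axis. The maximum principle gives $\log|g|\le-Au/C_0$. The integrand equals $-\frac12\log(1-4x\operatorname{Re}w/|w+x|^2)$, which is at least $2x\operatorname{Re}w/|w+x|^2$. ∎

**Proof of Theorem 2:**

*Step 1: reduction to a deterministic bound.* We use the inequality of Bitouzé et al. [21]. For $m$ independently censored observations with censoring survival function $\bar G$, and an absolute constant $C$,
$$
\Pr\Big\{\sqrt m\sup_t\bar G(t)|\hat S(t)-S(t)|>x\Big\}\le2.5\exp(-2x^2+Cx).
$$
With C1 and the definition of $\hat M$, this gives $d(\hat M,M)=O_p(n^{-1/2})$ uniformly over $\mathcal N_n$. Also $d(M^*,M)\le n^{-1/2}$.

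By the triangle inequality, it suffices to consider any $\tilde M\in\mathcal M_K$ with $d(\tilde M,M)\le\delta$ and prove the following as $\delta\to0$:

- $\tilde\beta\to\beta$ uniformly, the sequence of intervals is eventually correct, and the transition points differ by $O(\delta^{1/2})$;
- under C3, $\|\tilde\beta-\beta\|\le\exp\{-c\sqrt{\log(1/\delta)}\}$;
- under C5, $\|\tilde\beta-\beta\|\le\delta^\kappa$.

*Step 2: proof of (a).* The class $\mathcal M_K$ is compact under weak convergence of $U$ and $C^1$ convergence of $\theta$ and $\log\lambda_0$, and $d$ is continuous. By Theorem 1 and $\mathrm EU=1$, every limit point as $\delta\to0$ has the same $\beta$, $\lambda_0$ and $L$ as $M$.

Thus $\tilde\beta\to\beta$ and $\tilde\Lambda_z\to\Lambda_z$ uniformly, and $\tilde L\to L$ locally uniformly on $\operatorname{Re}s>0$. Every limit point satisfies (1). Hence $\tilde M$ eventually has the same sequence of intervals as $M$, and its transition points converge to those of $M$.

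Let $t$ be a transition point of $M$, at distance $h$ from the corresponding point of $\tilde M$. Between transition points, $S_1''$ and $\tilde S_1''$ are Lipschitz with a uniform constant. At $t$, $S_1''$ has a jump $j\ne0$. So for $|x|\le h$,
$$
(S_1-\tilde S_1)(t+x)=\text{a quadratic in }x+\tfrac j2x_+^2+O(h^3).
$$
The uniform distance from $x_+^2$ to the quadratics on $[-h,h]$ is a positive multiple of $h^2$. Therefore $\delta\ge ch^2-Ch^3$, and $h=O(\delta^{1/2})$.

*Step 3: an almost periodic function.* Rescale the two models so that $|c_1|=|\tilde c_1|=1$. The two scale factors have the same limit, so the convergences in Step 2 persist. Put
$$
y(s)=L^{-1}\{\tilde L(s)\}-s .
$$
The function $L$ is univalent near any compact subinterval of $(0,\infty)$. So for small $\delta$, $y$ is analytic on a fixed complex neighborhood of any fixed such interval, and it tends to zero there. On $[\tau_0,\tau]$, the bound $d(\tilde M,M)\le\delta$ gives
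$$
\Lambda_z=\tilde\Lambda_z+y(\tilde\Lambda_z)+O(\delta). \tag{2}
$$

The derivatives $S_z'$ and $\tilde S_z'$ are Lipschitz with a uniform constant, so they differ by $O(\delta^{1/2})$. They are given by
$$
S_z'=L'(\Lambda_z)\lambda_z,\qquad \tilde S_z'=L'\{\tilde\Lambda_z+y(\tilde\Lambda_z)\}\{1+y'(\tilde\Lambda_z)\}\tilde\lambda_z .
$$
Together with (2), this yields
$$
\beta-\tilde\beta=\log\{1+y'(\tilde\Lambda_1)\}-\log\{1+y'(\tilde\Lambda_0)\}+O(\delta^{1/2}).
$$
Let $J\subset(0,\infty)$ be a fixed non-degenerate compact interval, and write $\operatorname{osc}_Jy=\max_Jy-\min_Jy$. Apply Lemma 1(a) and Cauchy's estimate to $y$ minus one of its values on $J$. We obtain
$$
\|\tilde\beta-\beta\|\le C\{\delta^{1/2}+(\operatorname{osc}_Jy)^\kappa\}. \tag{3}
$$

Now subtract the two cases of (2) on a compact interval inside the $i$th late zero interval. This shows that $y(s+\tilde c_i)-y(s)-(c_i-\tilde c_i)=O(\delta)$ on a fixed interval of values of $s$. Let $c_*=1+\max_i|c_i|$. By Lemma 1(a), on a fixed complex neighborhood of any fixed compact subinterval of $(c_*,\infty)$,
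$$
|y(s+\tilde c_i)-y(s)-(c_i-\tilde c_i)|\le\delta^\kappa,\qquad|y(s+1)-y(s)|\le\delta^\kappa . \tag{4}
$$
The second bound is the case $i=1$ of the first.

*Step 4: proof of (c).* This is a small-divisor computation of the kind used for circle rotations [22]. Let $\eta=\delta^\kappa$ with $\kappa$ from (4). Put $a=2c_*+1$ and
$$
y_k=\int_a^{a+1}y(s)e^{-2\pi\mathrm iks}\,ds .
$$
By the second bound in (4), translating the interval of integration by at most $c_*$ changes this integral by $O(\eta)$, uniformly in $k$. The first bound then gives
$$
(e^{2\pi\mathrm ik\tilde c_i}-1)\,y_k=(c_i-\tilde c_i)\,\mathcal I(k=0)+O(\eta).
$$
The case $k=0$ shows that $\tilde c_i-c_i=O(\eta)$. For $k\ne0$ it follows that $\langle|k|\rangle|y_k|\le C|k|\eta$. By C5, $|y_k|\le C\eta e^{A|k|}$ for some $A>0$.

For a second bound, move the contour a fixed distance into the half-plane where $e^{-2\pi\mathrm iks}$ decays. By (4), the two vertical sides cancel up to $O(\eta/|k|)$. Hence $|y_k|\le C(e^{-c|k|}+\eta/|k|)$.

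Use the first bound for $|k|\le\log(1/\eta)/(2A)$ and the second for larger $|k|$. This gives $\sum_{k\ne0}|y_k|^2\le C\eta^{c}$. Since $y'$ is bounded, Parseval's identity implies $\operatorname{osc}_{[a,a+1]}y\le C\eta^{c}$, with a smaller $c$. Now (3) proves (c).

*Step 5: proof of (b).* Fix a large $s_1$, let $\sigma=y(s_1+1)$, and put
$$
G(s)=L(s_1+\sigma+s),\qquad D(s)=\tilde L(s_1+s)-G(s).
$$
Note that $\sigma\to0$. On $\operatorname{Re}s\ge-1$ we have $|D|\le2$ and $|G'|,|G''|\le C_2$ for some $C_2\ge1$. By C3, $|G'(s)|\ge\exp\{-C(1+|s|)^\gamma\}$ there.

On $[1,3]$, the function $Y(s)=y(s_1+s)-\sigma$ solves
$$
G\{s+Y(s)\}=G(s)+D(s). \tag{5}
$$
It satisfies $Y(1)=0$. By (4), $|Y(s+1)-Y(s)|\le e^{-\ell}$ on $[1,2]$, where $\ell=\kappa\log(1/\delta)$.

We claim that there are constants $N_0$ and $c'>0$ with the following property. If $N$ is an integer with $N_0\le N\le c'\sqrt\ell$ and
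$$
|D|\le e^{-N/4}\quad\text{on }[1,N], \tag{6}
$$
then $Y$ extends to $[1,3N]$ with $|Y|\le e^{-3N/5}$, and (6) holds with $2N$ in place of $N$.

(i) *$D$ is small on a wide sector.* Let $\varepsilon=1/\log N$ and
$$
\Omega=\{s:\ 0<|s|<8N,\ |\arg s|<\pi/(2+2\varepsilon)\}.
$$
For $s\in\Omega\cup(\Omega+1)$, the point $w=s+1$ satisfies $1\le|w|\le9N$ and $\operatorname{Re}w\ge c|w|/\log N$. Apply Lemma 1(b) to $D(\cdot-1)/2$ with $\rho=\min(2|w|,N/2)$. By (6), $|D(s)|\le2\exp(-cN/\log N)$.

(ii) *$Y$ extends to the sector.* On $\Omega\cup(\Omega+1)$ we have $|G'|\ge\mu=\exp(-CN^\gamma)$. For $|x|\le\mu/(2C_2)$,
$$
|G(s+x)-G(s)-G'(s)x|\le\mu|x|/4 .
$$
Since $\gamma<1$, part (i) gives $|D|<\mu^2/(4C_2)$ when $N_0$ is large. By Rouché's theorem, (5) has a unique solution $Y(s)$ in this disc. The root is simple, so it is analytic in $s$, and
$$
|D|/C_2\le|Y|\le2|D|/\mu . \tag{7}
$$
For real $s$ the root is real. Since $L$ is strictly decreasing, it agrees with the earlier $Y$ on $[1,3]$. Thus $H(s)=Y(s+1)-Y(s)$ is analytic on $\Omega$, with $|H|\le1$ there and $|H|\le e^{-\ell}$ on $[1,2]$.

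(iii) *$Y$ is almost periodic on $[1,4N]$.* The map
$$
W(s)=\frac{s^{1+\varepsilon}}{1-\{s/(8N)\}^{2+2\varepsilon}}
$$
takes $\Omega$ conformally onto the right half-plane and is increasing on $(0,8N)$. We have $1\le W(1)\le2$ and $W(2)\ge2W(1)$. Because $N^\varepsilon=e$, we also have $W(4N)\le CN$.

Lemma 1(b), applied to $H\circ W^{-1}$ with $\rho=W(1)$, gives $|H|\le e^{-c\ell/N}$ on $[1,4N]$. For $c'$ small, this is at most $e^{-10N}$. Hence
$$
|Y(s)-Y(s')|\le4Ne^{-10N}\quad\text{for }s,s'\in[1,4N]\text{ with }s-s'\in\mathbb Z. \tag{8}
$$

(iv) *The periodic part is small.* Since $Y(1)=0$, (7) and (8) give $|D(j)|\le CNe^{-10N}$ at the integers $j=2N+1,\dots,3N$. Interpolate $D$ by a polynomial at these $N$ nodes.

On $[2N+1,3N]$, Cauchy's estimate gives $|D^{(N)}|/N!\le2(2N)^{-N}$. The nodal polynomial is at most $N^N$ in absolute value. The Lebesgue constant is at most
$$
\sum_{j=1}^N\frac{N^{N-1}}{(j-1)!\,(N-j)!}\le(2e)^N .
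$$
Therefore, on this interval,
$$
|D|\le2^{1-N}+CN(2e)^Ne^{-10N}\le2^{2-N}.
$$
By (7) and (8), on all of $[1,3N]$,
$$
|Y|\le2^{3-N}/\mu+4Ne^{-10N}\le e^{-3N/5}.
$$
By (7) again, $|D|\le e^{-N/2}$ on $[1,2N]$. This proves the claim.

For small $\delta$, (6) holds at $N=N_0$, because $D\to0$ locally uniformly. Doubling repeatedly, we can apply the claim with some $N\ge c'\sqrt\ell/2$. The oscillation of $y$ on $[s_1+1,s_1+2]$ is then at most $2e^{-c\sqrt\ell}$, and (3) proves (b). ∎

For the lower bounds, we first approximate a sinusoid by a Laplace transform.

**Lemma 2.** *Fix $B,R,\nu_0,C_0>0$. Let $P(s)=\sin(\nu s+\vartheta)-\sin\vartheta$, where $\vartheta$ is real and $\nu_0\le\nu\le C_0N$. For large $N$, there is a real function $p$ on $[0,\infty)$ with*
$$
|p(v)|\le me^{-Bv},\qquad m=\exp(C\sqrt{\nu N}),
$$
*whose Laplace transform $Q$ satisfies $Q(0)=0$ and $|Q-P|+|Q'-P'|\le e^{-N}$ on $[0,R]$. The constant $C$ does not depend on $\nu$, $\vartheta$ or $N$.*

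*Proof.* The variable $z=(s+B-1)/(s+B+1)$ maps $\operatorname{Re}s>-B$ onto the unit disc. Write
$$
(s+B+1)^2P(s)=\sum_{j\ge0}a_jz^j .
$$
The left side has modulus at most $8\exp\{(2\nu+2)/(1-|z|)\}$. Cauchy's estimate on the circle $1-|z|=\min\{1/2,(\nu/j)^{1/2}\}$ gives $|a_j|\le\exp\{C(\nu+\sqrt{\nu j})\}$.

A fixed complex neighborhood of $[0,R]$ maps into a disc $|z|\le\rho_0<1$. If $A$ is a large constant, then $|a_j|\rho_0^j\le\rho_0^{j/2}$ for all $j>AN$. Increasing $A$ if necessary,
$$
Q_0(s)=(s+B+1)^{-2}\sum_{j\le AN}a_jz^j
$$
is within $e^{-2N}$ of $P$ on that neighborhood.

The rational function $Q_0$ has its only pole at $-B-1$. On the line $\operatorname{Re}s=-B$, it is bounded by $\exp(C\sqrt{\nu N})|s+B+1|^{-2}$. Laplace inversion along this line shows that $Q_0$ is the transform of a real function $p_0$ with $|p_0(v)|\le\exp(C\sqrt{\nu N})e^{-Bv}$.

Take $p(v)=p_0(v)-Q_0(0)Be^{-Bv}$. Since $P(0)=0$, we have $|Q_0(0)|\le e^{-2N}$. Cauchy's estimate gives the bound on the derivative. ∎

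**Lemma 3.** *Suppose C1, C2 and C4 hold. Let $M^*=M_n^*$ have the same frailty, baseline, zero intervals and first offset as $M$, with $\|\theta^*-\theta\|_{1,1}\to0$. Suppose all offsets of $M^*$ are integer multiples of $c_1/k$, where $1\le k\le\log n$. For large $n$, there is $\tilde M\in\mathcal M_K$ with the same zero intervals such that*
$$
\max_z\sup_{t\le\tau}|\tilde S_z'-S_z^{*\prime}|\le Cn^{-2},\qquad\|\tilde\beta-\beta^*\|\ge\exp(-C\sqrt{k\log n}),
$$
*where $C$ does not depend on $k$ or $n$.*

*Proof.* We drop the asterisks. Apply Lemma 2 with
$$
N=2\log n,\qquad\nu=2\pi k/|c_1|,\qquad B=b+2,\qquad R>1+\max_z\Lambda_z(\tau).
$$
The phase $\vartheta$ is chosen below. For a large constant $A$, put $X=e^{A\sqrt N}$ and $\epsilon=e^{-\sqrt N}/(mX)$. Then $\epsilon\ge\exp(-C\sqrt{k\log n})$ and $\epsilon\nu^3\to0$.

*The frailty.* Define
$$
\tilde L(s)=\int_0^Xe^{-u\{s+\epsilon Q(s)\}}f(u)\,du+\int_X^\infty e^{-us}f(u)\,du .
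$$
This is the Laplace transform of $f+g$, where
$$
g(x)=\int_0^{x\wedge X}f(u)\,q_u(x-u)\,du,\qquad q_u=\sum_{j\ge1}\frac{(-\epsilon u)^j}{j!}\,p^{*j},
$$
and $p^{*j}$ is the $j$-fold convolution. We have
$$
|p^{*j}(v)|\le m^j\frac{v^{j-1}}{(j-1)!}e^{-Bv}\le m^je^{-(b+1)v}.
$$
For $u\le X$, it follows that $|q_u(v)|\le2\epsilon mu\,e^{-(b+1)v}$. By C4, $uf(u)\le xf(x)e^{b(x-u)}$ for $u\le x$. Therefore
$$
|g(x)|\le2\epsilon m\,xf(x)\int_0^{x\wedge X}e^{-(x-u)}du\le2\epsilon mXf(x)=2e^{-\sqrt N}f(x).
$$
Also $\tilde L(0)=1$. So $f+g$ is a probability density, and its moments are $1+o(1)$ times those of $f$.

Let $\phi(s)=s+\epsilon P(s)$. On $[0,R]$, both $\phi(s)$ and $s+\epsilon Q(s)$ are non-negative. Hence, on that interval,
$$
|\tilde L'-(L\circ\phi)'|\le Ce^{-N}+C\,\mathrm E\{U\,\mathcal I(U>X)\}\le Cn^{-2}. \tag{9}
$$
The last step uses the Cauchy–Schwarz inequality and the tail bound in C4, with $A$ large.

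*The hazards.* Put $\tilde\Lambda_z=\phi^{-1}(\Lambda_z)$. Since $S_z=(L\circ\phi)(\tilde\Lambda_z)$, (9) gives the first assertion. With $h=\log(\phi^{-1})'$,
$$
\log\tilde\lambda_0=\log\lambda_0+h(\Lambda_0),\qquad\tilde\beta=\beta+\xi,\qquad\xi=h(\Lambda_1)-h(\Lambda_0).
$$
The function $h$ has period $|c_1|/k$, so $\xi$ vanishes on every zero interval. Moreover $h$, $h'$ and $h''$ are $O(\epsilon\nu^3)$. Hence $\|\xi\|_{1,1}\to0$ and $\|h(\Lambda_0)\|_{1,1}\to0$.

On the non-zero intervals, (1) shows that $|\beta|$ is at least a constant times the distance to the transition points. There, $|\xi|$ is $o(1)$ times that distance. Consequently $\tilde\beta=\zeta(\theta+\xi,\alpha)$, with unchanged zero intervals. After rescaling by a factor $1+o(1)$ to make the mean frailty one, the new model lies in $\mathcal M_K$, because $K_0<K$.

*The separation.* Uniformly in $s$, $h(s)=-\epsilon\nu\cos(\nu s+\vartheta)+O(\epsilon^2\nu^2)$. Thus
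$$
\xi=2\epsilon\nu\sin\{\nu(\Lambda_1-\Lambda_0)/2\}\,\sin\{\nu(\Lambda_1+\Lambda_0)/2+\vartheta\}+O(\epsilon^2\nu^2).
$$
On $[\tau_0,\tau]$, the range of $\Lambda_1-\Lambda_0$ is an interval whose length is bounded below. Also $\nu\ge2\pi/|c_1|$. So at some $t\in[\tau_0,\tau]$, the first sine has absolute value at least $c$. Choose $\vartheta$ to make the second sine equal to one at that $t$. Then $\|\xi\|\ge c\epsilon$. ∎

**Proof of Theorem 3:**

For the two models in Lemma 3, C1 shows that the laws of one observation are within $Cn^{-2}$ in total variation. The laws of the samples are therefore within $C/n$. Suppose $d(M^*,M)=O(1/n)$. Then both models lie in $\mathcal N_n$ for large $n$, and the two-point testing bound gives
$$
R_n\big\{\tfrac12\exp(-C\sqrt{k\log n})\big\}\ge\tfrac12-o(1). \tag{10}
$$

(a) Take $M^*=M$ and a fixed $k$ with $\langle k\rangle=0$.

(b) By (a), we may assume that $\langle k\rangle>0$ for all $k$. Since C5 fails, for every $A\ge2$ there are infinitely many $k$ with $\langle k\rangle\le e^{-Ak}$. For each such $k$, let $n=\lfloor e^{Ak}\rfloor$. Then $k\le2A^{-1}\log n$, and every offset is within $O(1/n)$ of a multiple of $c_1/k$.

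For $i=2,\dots,r$ in turn, add to $\theta$ a multiple of a fixed smooth non-negative bump, supported inside the non-zero interval just before the $i$th late zero interval. The derivative of $c_i$ with respect to this multiple is positive, and the earlier offsets do not change. So multiples of size $O(1/n)$ move every offset onto a multiple of $c_1/k$.

The resulting $M^*$ satisfies the hypotheses of Lemma 3, and $d(M^*,M)=O(1/n)$. Along this subsequence, the argument of $R_n$ in (10) is at least $\frac12n^{-C\sqrt{2/A}}$. Since $A$ is arbitrary, (b) follows.

All the models used have the same zero intervals as $M$, which proves the final statement. ∎
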